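# Weak Convergence of Quantization-Based Optimization: A Short Proof by a Monotone Laplace Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of global convergence for the Langevin equation with which Seok and Cho model quantization-based optimization. Their main theorem is false as printed. The logarithmic schedule must govern the variance of the noise rather than its amplitude, and the objective function must be confining and have wells of bounded depth. We give a counterexample for each point and prove the corrected theorem for arbitrary monotone schedules, with the sharp threshold constant. The proof consists of a monotonicity formula and an integration along a path. It needs no spectral gap, logarithmic Sobolev inequality, large deviation estimate, or Girsanov transform.

## 1 Introduction

Gradient descent with slowly vanishing noise is a standard model of global optimization. Geman and Hwang [6] proved its convergence on a bounded domain, and Chiang, Hwang and Sheu [2] did so on $\mathbf R^n$. Hajek [8] found the exact cooling condition for finite state spaces, and Holley, Kusuoka and Stroock [9] treated compact manifolds through the spectral gap. Later proofs use logarithmic Sobolev inequalities [12, 3] or weak Poincaré inequalities [17]. Fournier and Tardif [5] reduced the growth conditions to the integrability of one Gibbs density. Recently, Wang and Zhu [16] studied rates and the selection among degenerate minimizers.

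Seok and Cho [14] use the same equation to describe a random search on a quantized objective function. Their main result, Theorem 6, asserts weak convergence to the global minimum when the quantization is refined logarithmically slowly. That statement needs the corrections explained in Section 4, and we prove its corrected form.

The usual proofs show that the law of the process keeps up with the moving Gibbs distribution. We instead exhibit a lower bound for $\mathbb E e^{-f(X_t)}$ that never decreases, however the noise is reduced. It then suffices to examine the process along one sequence of times, which we may choose so that the dissipation is very small.

The closest earlier work is [5]. We adopt its hypotheses on $f$, and its Lemma 5 contains the unnormalized entropy and the factor $\beta-a$ used below, there for a moment bound. The depth and the integral condition on the schedule come from [8]. Integration along low paths goes back to [10, 9], and a version with several target wells appears in [16]. The dissipation of Rényi-type integrals (see [15]), time-dependent exponents [7], and the cutoff argument [13] are also standard. Our contribution is the monotone quantity and the way it yields convergence.

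## 2 Preliminaries

### 2.1 Definitions and assumptions

**Definition 1.** A *quantization schedule* is a nondecreasing function $Q_p:[0,\infty)\to(0,\infty)$ that tends to infinity. It may have jumps. For a constant $C_q>0$, the *inverse temperature* is $\beta(t)=2Q_p^2(t)/C_q$.

As in [14, Theorem 6], it is a hypothesis that the state $X_t\in\mathbf R^n$ satisfies, for all $t\ge0$,

$$
dX_t=-\nabla f(X_t)\,dt+\sqrt{C_q}\,Q_p^{-1}(t)\,dW_t . \tag{1}
$$

Here $Q_p^{-1}=1/Q_p$, and $W$ is a standard Wiener process independent of $X_0$. The law of $X_0$ is arbitrary.

**Assumption 1.** The function $f$ is smooth, $f(x)\to\infty$ as $|x|\to\infty$, and $Z=\int e^{-af}\,dx<\infty$ for some $a>0$. We subtract a constant so that $\min f=0$.

No convexity, nondegeneracy, or bound on the derivatives of $f$ is assumed.

**Definition 2.** The *depth* $d^*\in[0,\infty]$ is the infimum of the numbers $H$ such that every point $x$ can be joined to some global minimizer by a smooth path on which $f<f(x)+H$.

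### 2.2 The density and its Laplace transform

The convergence proof uses one outside fact, local parabolic regularity (see Appendix A). For $t>0$, the state $X_t$ has a positive density $p=p_t(x)$. This density and its spatial derivatives are continuous in $(t,x)$. The Fokker–Planck equation

$$
\partial_tp=\beta^{-1}\nabla\cdot(pv),\qquad v=\nabla\log p+\beta\nabla f, \tag{2}
$$

holds at every $x$ in time-integrated form.

Fix $t_0>0$ with $\beta(t_0)\ge a+2$, and write $\nu=e^{-af}$.

**Definition 3.** For $t\ge t_0$ and $0<\lambda\le1$, set

$$
\phi=\frac{\log p+\beta f}{\beta-a},\qquad 
\theta=\frac{\lambda}{\beta-a}\le\frac\lambda2,\qquad 
q=p\,e^{-\lambda\phi}=p^{1-\theta}\nu^{\theta}e^{-\lambda f},
$$

$$
A_\lambda(t)=\int q\,dx,\qquad D_\lambda(t)=\int q\,|v|^2\,dx .
$$

Thus $A_\lambda(t)=\mathbb E e^{-\lambda\phi_t(X_t)}$, where $\phi$ is the objective function with an entropic correction. The weighted arithmetic–geometric mean inequality gives

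$$
q\le(p+\theta\nu)\,e^{-\lambda f},\qquad\text{and hence}\qquad A_\lambda\le 1+Z. \tag{3}
$$

## 3 Analysis of the diffusion

The results of this section hold under Assumption 1 and are proved in Appendix B.

### 3.1 Fundamental estimates

Diffusion increases $A_\lambda$, and a decrease of $\theta$ costs at most $Z$ times that decrease, whatever its speed.

**Lemma 1.** *For $0<\lambda\le1$ and $t_0\le s<t$,*

$$
A_\lambda(t)-Z\theta(t)\ \ge\ A_\lambda(s)-Z\theta(s)+\frac\lambda4\int_s^t\frac{D_\lambda(r)}{\beta^2(r)}\,dr .
$$

When the dissipation $D_\lambda$ is small, $q$ has little mass where $\phi$ exceeds a given positive level.

**Lemma 2.** *Fix $0<\lambda\le1$, $H>d^*$, $\varepsilon>0$, and a compact set $K$. There is a constant $C$ such that, for all large $t$,*

$$
\int_{K\cap\{\phi_t>\varepsilon\}}q_t\,dx\ \le\ C\,e^{H\beta(t)}D_\lambda(t).
$$

### 3.2 Weak convergence to the global minimum

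By Lemma 1, each $A_\lambda(t)$ has a limit $m_\lambda$, and $m_\lambda\ge1-o(1)$ as $\lambda\downarrow0$. Lemma 2 gives $m_1\ge m_\lambda$. Hence $m_1\ge1$, and (3) yields the main theorem.

**Theorem 3.** *Suppose that*

$$
\int_0^\infty e^{-c\beta(t)}\,dt=\infty\qquad\text{for some }c>d^*. \tag{4}
$$

*Then $f(X_t)\to\min f$ in probability, and so the distance from $X_t$ to the set of global minimizers tends to zero in probability. If the minimizer $x^*$ is unique, the law of $X_t$ converges weakly to $\delta_{x^*}$.*

*In particular, these conclusions hold if, for all large $t$,*

$$
Q_p^{-2}(t)\ \ge\ \frac{C_o}{\log(t+2)},\qquad C_o>\frac{2d^*}{C_q}. \tag{5}
$$

This is the corrected Theorem 6 of [14]. Since jumps are allowed, it also covers the schedules $Q_p=\eta\,b^{\bar h(t)}$ with $\eta>0$, $b>1$ and integer-valued $\bar h\uparrow\infty$, which are the subject of Theorem 7 there. For these, (5) reads

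$$
\bar h(t)\le\frac12\log_b\frac{\log(t+2)}{C_o\eta^2}.
$$

## 4 Counterexamples and comparison

The schedule printed in [14] allows $Q_p^{-1}(t)=C_o/\log(t+2)$ in (1), without the square that appears in (5). The next result, proved in Appendix C, shows that this is too fast.

**Theorem 4.** *Let $n=1$, $X_0=0$, and $f(x)=f(0)+\kappa x^2/2$ for $|x|\le\rho$, where $\kappa,\rho>0$. If*

$$
\limsup_{t\to\infty}\frac{\log t}{\beta(t)}<\frac{\kappa\rho^2}{2},
$$

*then, with positive probability, $|X_t|<\rho$ for all $t$.*

**The square is needed.** Extend this well to a smooth Lipschitz function of linear growth whose unique global minimizer lies outside $[-\rho,\rho]$. The printed schedule has $\log t/\beta(t)\to0$, so convergence fails for every $C_o$. The proof in [14] bounds $C_1/\sigma+C_2/(2\sigma^2)$ by $C_3/\sigma$, which is impossible as $\sigma=Q_p^{-1}\to0$. The discussion preceding that theorem treats $Q_p^{-1}$ as proportional to the *variance* of the noise. Under that reading, the printed schedule has exactly the form (5).

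**The depth is needed, and the constant is sharp.** The extension can be chosen with $d^*$ arbitrarily close to $\kappa\rho^2/2$. If $Q_p^{-2}=C_o/\log(t+2)$, trapping occurs for every $C_o<\kappa\rho^2/C_q$. Hence the factor $2$ in (5) cannot be lowered. If $f$ has nonglobal wells of this shape with unbounded depths, no $C_o$ works for all starting points.

**Some confinement is needed.** Let $n\ge3$, and let $f$ be a positive constant outside a closed ball. Started outside, $X_t$ is a time-changed Wiener process until it meets the ball, and with positive probability it never does. Thus Lipschitz continuity alone is insufficient under any schedule. Assumption 1 asks only for growth to infinity and the existence of a Gibbs distribution at some temperature. For slower growth, success depends delicately on $f$ [4].

Table 1 lists what the earlier proofs rest on.

| Proof | Setting | Main ingredients |
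|---|---|---|
| [6, 2] | Bounded domain, or growing gradient | Transition estimates and comparison with a frozen temperature |
| [9] | Compact manifold | Low-temperature spectral gap and Sobolev inequalities |
| [12, 3] | Growth conditions that exclude Lipschitz $f$ | Low-temperature logarithmic Sobolev estimates and a priori bounds |
| [17] | Bounded gradient, growth and Laplacian conditions | Weak Poincaré inequalities and capacity criteria |
| [5] | Assumption 1, logarithmic schedule | The convergence theorem and spectral gap of [9], plus regularization, non-escape, and absorption estimates |
| Here | Assumption 1, any schedule with (4) | Lemmas 1 and 2 |

*Table 1: Ingredients of convergence proofs.*

After a time change, Theorem 3 contains the convergence assertion of [5, Theorem 1]. It also covers slower-than-logarithmic cooling, for which the authors of [5] note that their proof breaks down.

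## 5 Conclusion

One bounded monotone quantity proves global convergence of (1), with no separate treatment of tightness, moments, or the derivative of the schedule. The argument gives no rate, and it does not address the critical case $c=d^*$ or the division of mass among several minimizers. Whether the discrete search of [14] follows (1) is a separate question, on which we make no claim.

## Appendix A. Auxiliary facts

We state the local results behind (2). In the time variable $s=\int_0^t\beta^{-1}$, Itô's formula shows that the law of $X$ is a weak solution of

$$
\partial_sp-\Delta p=\nabla\cdot(p\,\beta\nabla f).
$$

1. A weakly continuous family of probability measures that solves a Fokker–Planck equation with identity diffusion matrix and locally bounded drift has a jointly continuous, strictly positive density at positive times [1, Chapters 6 and 8].
2. If $\partial_su-\Delta u=\nabla\cdot F$ with $u,F\in L^r_{\rm loc}$ and $1<r<\infty$, then $\nabla u\in L^r_{\rm loc}$. This is the interior estimate for the heat equation [11].

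The function $\beta$ is locally bounded and independent of $x$. We can therefore apply the second fact successively to the spatial derivatives of $p$, and all of them lie in every $L^r_{\rm loc}$, $r<\infty$. By the equation, so do their first time derivatives. Sobolev embedding then gives the continuity stated in Section 2.2.

## Appendix B. Proofs of the lemmas and theorem in Section 3

### B.1 Proof of Lemma 1

Fix $x$ and regard $q=p^{1-\theta}\nu^\theta e^{-\lambda f}$ as a function of $p>0$ and $\theta\in(0,\frac12]$. With $u=p/\nu$,

$$
\frac{\partial q}{\partial p}=(1-\theta)\frac qp,\qquad 
\frac{\partial q}{\partial\theta}=\nu e^{-\lambda f}\,u^{1-\theta}\log\frac1u\ \le\ \nu .
$$

The inequality is clear for $u\ge1$. For $u<1$ it follows from $\sqrt u\log(1/u)\le2/e$.

Since $\nabla(q/p)=-\theta(q/p)v$, we have

$$
\frac qp\,\nabla\cdot(pv)=\nabla\cdot(qv)+\theta q|v|^2 .
$$

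As $\theta$ is nonincreasing in time, (2) and the chain rule give

$$
q_t-q_s\ \ge\ \int_s^t\frac{1-\theta}{\beta}\Big(\nabla\cdot(qv)+\theta q|v|^2\Big)dr-\big(\theta(s)-\theta(t)\big)\nu . \tag{6}
$$

No smoothness of $\theta$ is needed here. Partition $[s,t]$, and on each cell first move $p$ with $\theta$ frozen, then lower $\theta$. The second moves cost at most $(\theta(s)-\theta(t))\nu$ in total. As the mesh tends to zero, the sum of the first moves tends to the integral by bounded convergence, because $\theta$ has only countably many discontinuities.

Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$, $\chi=1$ on $\{|x|\le R\}$, and $|\nabla\chi|\le1/R$. Integration by parts, Young's inequality, and (3) give

$$
\begin{aligned}
\int\chi^2\Big(\nabla\cdot(qv)+\theta q|v|^2\Big)dx
&=\int q\Big(\theta\chi^2|v|^2-2\chi\,v\cdot\nabla\chi\Big)dx\\
&\ge\frac\theta2\int_{|x|\le R}q|v|^2\,dx-\frac{2(1+Z)}{\theta R^2}.
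\end{aligned}
$$

Multiply (6) by $\chi^2$, integrate in $x$, and let $R\to\infty$. The error term vanishes because $\theta\ge\theta(t)>0$ on $[s,t]$. The other terms converge by dominated or monotone convergence. Finally, $(1-\theta)\theta/(2\beta)\ge\lambda/(4\beta^2)$. ∎

### B.2 Proof of Lemma 2

By compactness, it suffices to prove the bound with $K$ replaced by some ball around an arbitrary point $x_0$.

Choose a smooth path $(\gamma_s)_{0\le s\le1}$ from $x_0$ to a global minimizer $x^*$, on which $f<f(x_0)+H$. For $y,z$ in a ball $B$ centered at the origin, the path

$$
\gamma^{yz}_s=\gamma_s+(1-s)y+sz
$$

joins $x_0+y$ to $x^*+z$. Take $B$ so small that, for all $y,z\in B$ and all $s$,

$$
f(\gamma_s^{yz})\le f(x_0+y)+H,\qquad f(x^*+z)\le\varepsilon/2 . \tag{7}
$$

Let $\ell$ bound the speeds of these paths. None of these choices depends on $t$.

Put

$$
w=q\,e^{\beta f}=(p\,e^{\beta f})^{1-\theta}=e^{(\beta-a-\lambda)\phi}.
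$$

Then $\nabla\log w=(1-\theta)v$, so $|\nabla\sqrt w|^2\le w|v|^2/4$. Integrating $\nabla\sqrt w$ along the path, squaring, and using the Cauchy–Schwarz inequality, we get

$$
w(x_0+y)\le2w(x^*+z)+\frac{\ell^2}2\int_0^1(w|v|^2)(\gamma_s^{yz})\,ds .
$$

Average over $z\in B$. By (7) and (3),

$$
w(x_0+y)\le\frac{2(1+Z)}{|B|}\,e^{\beta\varepsilon/2}+\frac{\ell^2}{2}\,e^{\beta f(x_0+y)}e^{H\beta}\,G(y), \tag{8}
$$

where $|B|$ is the volume of $B$ and

$$
G(y)=\frac1{|B|}\int_B\int_0^1(q|v|^2)(\gamma_s^{yz})\,ds\,dz .
$$

If $\phi(x_0+y)>\varepsilon$, the left side of (8) exceeds $e^{(\beta-a-1)\varepsilon}$. For all large $t$, independently of $y$, this is at least twice the first term on the right. Absorbing that term and dividing by $e^{\beta f(x_0+y)}$ gives

$$
q(x_0+y)\le\ell^2e^{H\beta}G(y)\qquad\text{whenever }y\in B\text{ and }\phi(x_0+y)>\varepsilon .
$$

It remains to show that $\int_BG\le2^nD_\lambda$. For $s\le\frac12$, integrate first in $y$, and for $s>\frac12$, integrate first in $z$. In either case $\gamma_s^{yz}$ is a translate of that variable multiplied by a factor of at least $\frac12$, so the inner integral is at most $2^nD_\lambda$. Integration in the other variable cancels $1/|B|$. ∎

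### B.3 Proof of Theorem 3

Fix $\lambda\in(0,1]$ and $H\in(d^*,c)$. By Lemma 1 and (3), the function $A_\lambda-Z\theta$ is nondecreasing and bounded. Since $\theta\to0$, the limit $m_\lambda=\lim_{t\to\infty}A_\lambda(t)$ exists, and

$$
m_\lambda\ge A_\lambda(t_0)-\frac{Z\lambda}2,\qquad\int_{t_0}^\infty\beta^{-2}D_\lambda\,dt<\infty . \tag{9}
$$

For large $t$ we have $\beta^{-2}e^{-H\beta}\ge e^{-c\beta}$, whose integral diverges by (4). Hence there are times $t_k\to\infty$ along which $e^{H\beta}D_\lambda\to0$.

Given $\varepsilon,R>0$, cover $\mathbf R^n$ by the three sets

$$
\{\phi\le\varepsilon\},\qquad\{\phi>\varepsilon,\ f\le R\},\qquad\{f>R\}.
$$

On the first, $pe^{-\lambda\phi}\le e^\varepsilon pe^{-\phi}$. On the second, apply Lemma 2 with the compact set $K=\{f\le R\}$. On the third, apply (3). For large $t$ this gives

$$
A_\lambda(t)\le e^\varepsilon A_1(t)+Ce^{H\beta(t)}D_\lambda(t)+(1+Z)e^{-\lambda R}.
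$$

Let $t=t_k\to\infty$, and then let $R\to\infty$ and $\varepsilon\to0$. We obtain $m_\lambda\le m_1$ for every $\lambda\in(0,1]$. By (9) and Fatou's lemma,

$$
m_1\ \ge\ \liminf_{\lambda\downarrow0}\int p_{t_0}e^{-\lambda\phi_{t_0}}\,dx\ \ge\ \int p_{t_0}\,dx=1 .
$$

Finally, (3) with $\lambda=1$ gives

$$
\mathbb E e^{-f(X_t)}\ \ge\ A_1(t)-\frac{Z}{\beta(t)-a}\ \longrightarrow\ m_1\ge1 .
$$

Since $f\ge0$, it follows that $f(X_t)\to0$ in probability. By Assumption 1, $f$ is bounded away from zero outside any neighborhood of its set of minimizers. This gives the statements about $X_t$.

Under (5), take $c=C_qC_o/2>d^*$. Then $e^{-c\beta(t)}\ge1/(t+2)$ for large $t$, so (4) holds. ∎

## Appendix C. Proof of the theorem in Section 4

Until it leaves $(-\rho,\rho)$, the process $X$ coincides with

$$
Y_t=e^{-\kappa t}\int_0^te^{\kappa s}\sqrt{2/\beta(s)}\,dW_s=e^{-\kappa t}\,\widetilde W_{V(t)},\qquad V(t)=\int_0^t\frac{2e^{2\kappa s}}{\beta(s)}\,ds,
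$$

where $\widetilde W$ is a Wiener process. Choose $c$ with $\limsup_{t\to\infty}\log t/\beta(t)<c<\kappa\rho^2/2$. For large $t$,

$$
V(t)\le\frac{c\,e^{2\kappa t}}{\kappa\log t}.
$$

Hence $Y_t\to0$ in probability. Moreover, the law of the iterated logarithm gives $\limsup|Y_t|\le\sqrt{2c/\kappa}$ almost surely. Choose $\delta>0$ with $\sqrt{2c/\kappa}<\rho-3\delta$.

For a sufficiently large fixed $s$, with positive probability both $|Y_s|\le\delta$ and $\sup_{t\ge s}|Y_t|\le\rho-3\delta$. Therefore the event

$$
E_1=\Big\{\sup_{t\ge s}\big|Y_t-e^{-\kappa(t-s)}Y_s\big|\le\rho-2\delta\Big\}
$$

has positive probability. It depends only on the increments of $W$ after time $s$, so it is independent of

$$
E_2=\Big\{\sup_{t\le s}|Y_t|\le\delta\Big\}.
$$

The event $E_2$ also has positive probability, because it occurs whenever $|\widetilde W|\le\delta$ on $[0,V(s)]$. On $E_1\cap E_2$ we have $|Y_t|\le\rho-\delta$ for all $t$, so $X=Y$ never leaves the well. ∎
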